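# A Short Proof of Termination for Index-Stratified Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tores is a core language of Jacob-Rao, Pientka and Thibodeau. It combines indexed types, Mendler-style recursion and corecursion without a positivity condition, and types defined by recursion on a natural number index. We give a short proof of its termination theorem: a well-typed term, run in an environment that satisfies its context, evaluates to a value in the interpretation of its type. We keep the original statement, interpretation and hypotheses on the index language (substitution laws, and correct unification and matching). The proof consists of two lemmas and an induction with eight cases. Its main step reads an invariant off a recursive or corecursive closure and verifies it by one argument for both.

## 1 Introduction

A program can serve as a proof only if it terminates. This is delicate to guarantee in a language meant for metatheory, because logical relations mention themselves to the left of an arrow. The language Tores of Jacob-Rao, Pientka and Thibodeau (2018), cited below as JPT, admits negative occurrences in two ways. Its *(co)recursive types* are unrestricted, but recursion over them follows the discipline of Mendler (1991). Its *index-stratified types* may be folded and unfolded freely, but are defined by recursion on an index. The main theorem of JPT states that evaluation terminates nevertheless.

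This paper gives a simpler proof of that theorem. As in JPT, the index language is any one with the usual substitution laws and correct unification and matching, and stratified types and index induction range over the natural numbers. The original proof prepares seven lemmas and then treats 22 typing rules in turn. Three observations reduce this to two lemmas and eight cases.

1. **A closure supplies its own invariant.** For a recursive closure, take the arguments on which it returns a correct result. For a corecursive closure, take its suspended calls on correct seeds. One use of the induction hypothesis shows that this set is among those over which the fixed point is defined. We therefore need no lemmas relating fixed points to function spaces.
2. **Corecursion is recursion with inclusion reversed.** Once the invariants are chosen in this way, the two typing rules form one case. Likewise, one inequality justifies both folding a recursive type and unfolding a corecursive one.
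3. **The rules for data are instances of two schemes.** One scheme builds a value and the other matches on it. Equality elimination is a match that refines the index context, and refuting an equality is a match with no branch.

We retain the logical predicate method of Tait (1967) and Girard (1972), and also the particular predicate of JPT, since it occurs in the statement. The simplification lies in verifying that predicate. Sections 2 and 3 recall the language. The whole proof is in Section 4.3, and it assumes no result of JPT.

## 2 Index Language for Tores

### 2.1 General Structure

The index language has types $U$, terms $M,N$ and contexts $\Delta$. Index types may depend on index terms. There are judgments for typing, $\Delta\vdash M:U$, for equality, $\Delta\vdash M=N$, and for substitutions, $\Delta'\vdash\Theta:\Delta$. Equal index terms are identified, as they are implicitly in JPT.

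For a *spine* $\vec M$, the judgment $\Delta\vdash\vec M:(\vec u{:}\vec U)$ says that each $M_i$ has type $U_i$ with the earlier terms substituted for the earlier variables. An *index environment* is a closed substitution $\vdash\theta:\Delta$. There is an index type $\mathsf{nat}$ whose closed terms are freely generated by $0$ and $\mathsf{suc}$.

**Requirement 1 (Substitution).** Substitution preserves typing and equality. It composes: $E[\Theta][\Theta']=E[\Theta[\Theta']]$ for every index term or index type $E$.

This is Requirement 3 of JPT, which is stated there for terms and used for types as well.

### 2.2 Unification and Matching

Unification of $M$ and $N$ in $\Delta$ either fails or returns a pair $(\Delta'\mid\Theta)$ with $\Delta'\vdash\Theta:\Delta$. During evaluation, $\Theta$ is matched against the current index environment.

**Requirement 2 (Solving equations).** Suppose $\vdash\theta:\Delta$ and $M[\theta]=N[\theta]$. Then unification of $M$ and $N$ does not fail. If it returns $(\Delta'\mid\Theta)$, then matching $\Theta$ against $\theta$ returns some $\theta'$ with $\vdash\theta':\Delta'$ and $\Theta[\theta']=\theta$.

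This is contained in Requirements 4–6 of JPT. Their Requirement 4 excludes failure, Requirement 6 provides $\theta'$, and Requirement 5 gives its two properties.

## 3 Specification of Tores

We recall the rules of JPT, arranged in eight groups.

### 3.1 Types and Kinds

$$
\begin{array}{rcl}
K &::=& * \mid \Pi u{:}U.\,K\\
T,S,G &::=& 1 \mid S_1\times S_2 \mid S_1+S_2 \mid \Sigma u{:}U.\,S \mid M=N \mid (\vec u{:}\vec U);\,S_1\to S_2\\
&\mid& X \mid \Lambda u.\,T \mid T\,M \mid \mu X{:}K.\,G \mid \nu X{:}K.\,G\\
&\mid& \mathsf{Rec}_K(0\mapsto T_0\mid \mathsf{suc}\,u,X\mapsto T_s)
\end{array}
$$

A context $\Xi$ assigns kinds to type variables, and a context $\Gamma$ assigns types to term variables. Kinding in $\Delta;\Xi$ is as follows.

- The first six type formers build types of kind $*$ from types of kind $*$. The two sides of an equation have a common index type.
- Abstraction and application introduce and eliminate $\Pi$. We regard each $\Lambda$ as carrying the index type given by its kind.
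- The types $\mu X{:}K.\,G$ and $\nu X{:}K.\,G$ have kind $K$ if $G$ does, assuming $X{:}K$. The variable $X$ may occur negatively.
- For $K=\Pi u{:}\mathsf{nat}.\,K'$, the type $\mathsf{Rec}_K(\dots)$ has kind $K$ if $T_0$ has kind $K'[0/u]$ and, assuming $u{:}\mathsf{nat}$ and $X{:}K'$, the type $T_s$ has kind $K'[\mathsf{suc}\,u/u]$.

As in JPT, all types and contexts in typing derivations are understood to be well formed.

**Definition 1 (Folded types).** A type $T$ of kind $*$ is *folded* if it has one of the following forms. Each form has a *tag* and an *unfolding* $T^\circ$.

| $R$ | $T$ | tag | $T^\circ$ |
|---|---|---|---|
| $\mu X{:}K.\,G$ | $R\,\vec M$ | $\mu$ | $G[R/X]\,\vec M$ |
| $\nu X{:}K.\,G$ | $R\,\vec M$ | $\nu$ | $G[R/X]\,\vec M$ |
| $\mathsf{Rec}_K(\dots)$ | $R\,0\,\vec M$ | $0$ | $T_0\,\vec M$ |
| $\mathsf{Rec}_K(\dots)$ | $R\,(\mathsf{suc}\,N)\,\vec M$ | $\mathsf{suc}$ | $T_s[N/u;\,R\,N/X]\,\vec M$ |

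In the typing rules we use $(\Lambda u.\,T)\,M$ and $T[M/u]$ interchangeably. Lemma 4 gives them the same interpretation.

### 3.2 Terms

$$
\begin{array}{rcl}
t,s,b &::=& x \mid (t{:}T) \mid \kappa(\vec t\,) \mid m \mid t\,\vec M\,s \mid \mathsf{out}_l\,t \mid g\\
g &::=& \lambda\vec u,x.\,t \mid \mathsf{ind}\;t_0\,(u,f.\,t_s) \mid \mathsf{rec}\,f.\,t \mid \mathsf{corec}\,f.\,t
\end{array}
$$

Here $\kappa(\vec t\,)$ ranges over the constructor forms of Table 1, and $m$ over the matches of Table 2. The remaining columns of the tables are used by the typing and evaluation rules below.

**Table 1. Constructors.**

| $\kappa(\vec t\,)$ | result type $T$ | argument types | condition |
|---|---|---|---|
| $\langle\rangle$ | $1$ | none | |
| $\langle t_1,t_2\rangle$ | $S_1\times S_2$ | $S_1,\ S_2$ | |
| $\mathsf{in}_i\,t$ | $S_1+S_2$ | $S_i$ | $i\in\{1,2\}$ |
| $\mathsf{pack}(M,t)$ | $\Sigma u{:}U.\,S$ | $S[M/u]$ | $\Delta\vdash M:U$ |
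| $\mathsf{refl}$ | $M=N$ | none | $\Delta\vdash M=N$ |
| $\mathsf{in}_l\,t$ | folded, with tag $l$ | $T^\circ$ | $l\ne\nu$ |

A match has a scrutinee $s$ and zero, one or two branches. Each branch has a body, an index context $\Delta'$, a substitution $\Delta'\vdash\Theta:\Delta$ and new variables $\vec x{:}\vec S$. In the first three rows of Table 2, $\Theta$ sends each variable of $\Delta$ to itself.

**Table 2. Matches.**

| $m$ | type $S$ of $s$ | $\Delta'$ | $\vec x{:}\vec S$ | value of $s$ | $\theta'$ |
|---|---|---|---|---|---|
| $\mathsf{split}\ s\ \mathsf{as}\ \langle x_1,x_2\rangle\ \mathsf{in}\ b$ | $S_1\times S_2$ | $\Delta$ | $x_1{:}S_1,\,x_2{:}S_2$ | $\langle v_1,v_2\rangle$ | $\theta$ |
| $\mathsf{case}\ s\ \mathsf{of}\ (\mathsf{in}_i\,x_i\mapsto b_i)_{i=1,2}$ | $S_1+S_2$ | $\Delta$ | $x_i{:}S_i$ | $\mathsf{in}_i\,v_i$ | $\theta$ |
| $\mathsf{unpack}\ s\ \mathsf{as}\ (u,x_1)\ \mathsf{in}\ b$ | $\Sigma u{:}U.\,S_1$ | $\Delta,u{:}U$ | $x_1{:}S_1$ | $\mathsf{pack}(N,v_1)$ | $\theta,N/u$ |
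| $\mathsf{eq}\ s\ \mathsf{with}\ (\Delta'.\Theta\mapsto b)$ | $M=N$, where unification returns $(\Delta'\mid\Theta)$ | $\Delta'$ | none | $\mathsf{refl}$ | result of matching $\Theta$ against $\theta$ |
| $\mathsf{eq\_abort}\ s$ (no branch) | $M=N$, where unification fails | | | | |

### 3.3 Typing Rules

JPT distinguish checking, $t\Leftarrow T$, from synthesis, $t\Rightarrow T$. We write $\Delta;\Xi;\Gamma\vdash t:T$ for both, which makes their conversion rule redundant. Every derivation in their system then becomes a derivation by the rules below. Except in (T3), we display only additions to the contexts, and added variables are fresh.

**(T1)** We have $x:T$ if $x{:}T\in\Gamma$, and $(t{:}T):T$ if $t:T$.

**(T2)** For each row of Table 1, $\kappa(\vec t\,):T$ if the condition holds and the terms $\vec t$ have the listed argument types.

**(T3)** For each row of Table 2, $m:T$ if $s:S$ and the body $b$ of every branch satisfies
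$$\Delta';\ \Xi[\Theta];\ \Gamma[\Theta],\vec x{:}\vec S\ \vdash\ b:T[\Theta].$$

**(T4)** We have $t\,\vec M\,s:S_2[\vec M/\vec u]$ if $t:(\vec u{:}\vec U);\,S_1\to S_2$ and $\Delta\vdash\vec M:(\vec u{:}\vec U)$ and $s:S_1[\vec M/\vec u]$.

**(T5)** We have $\mathsf{out}_l\,t:S^\circ$ if $t:S$ and $S$ is folded with tag $l\neq\mu$.

**(T6)** We have $\lambda\vec u,x.\,t:(\vec u{:}\vec U);\,S_1\to S_2$ if $\vec u{:}\vec U;\ x{:}S_1\vdash t:S_2$.

**(T7)** We have $\mathsf{ind}\;t_0\,(u,f.\,t_s):(u{:}\mathsf{nat});\,1\to S$ if $t_0:S[0/u]$ and $u{:}\mathsf{nat};\ f{:}S\vdash t_s:S[\mathsf{suc}\,u/u]$.

**(T8)** We have $g:\Phi(R)$ if $X{:}K;\ f{:}\Phi(X)\vdash t:\Phi(G)$, in either of these two situations:

| $g$ | $R$ | $\Phi(Y)$ |
|---|---|---|
| $\mathsf{rec}\,f.\,t$ | $\mu X{:}K.\,G$ | $(\vec u{:}\vec U);\ Y\,\vec u\to S$ |
| $\mathsf{corec}\,f.\,t$ | $\nu X{:}K.\,G$ | $(\vec u{:}\vec U);\ S\to Y\,\vec u$ |

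Here $K=\Pi\vec u{:}\vec U.\,*$, the variables $\vec u$ are not free in $R$, and $X$ is not free in $S$ or $\Gamma$. These conditions appear in the appendix of JPT.

### 3.4 Operational Semantics

A term environment $\sigma$ maps variables to values. Closures and values are
$$c::=g[\theta;\sigma]\mid \mathsf{susp}(c,\vec N,v),\qquad v,w::=c\mid\kappa(\vec v).$$
The closure $\mathsf{susp}(c,\vec N,v)$ is a suspended call of a $\mathsf{corec}$ closure $c$.

There are three judgments: evaluation $t[\theta;\sigma]\Downarrow w$, application $c\cdot\vec N\,v\Downarrow w$, and observation $v\cdot\mathsf{out}_l\Downarrow w$. We omit $[\theta;\sigma]$ where it does not change.

**(E1)** We have $x\Downarrow\sigma(x)$, and $(t{:}T)\Downarrow w$ if $t\Downarrow w$.

**(E2)** We have $\kappa(\vec t\,)\Downarrow\kappa[\theta](\vec v)$ if $t_i\Downarrow v_i$ for all $i$. Here $\theta$ acts only on the index term of $\mathsf{pack}$. (JPT use the instance for $\mathsf{in}_\mu$ without displaying it.)

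**(E3)** We have $m\Downarrow w$ if $s$ evaluates to the value listed in Table 2 for a branch with body $b$, and $b[\theta';\sigma,\vec v/\vec x]\Downarrow w$.

**(E4)** We have $t\,\vec M\,s\Downarrow w$ if $t\Downarrow c$ and $s\Downarrow v$ and $c\cdot\vec M[\theta]\,v\Downarrow w$.

**(E5)** We have $\mathsf{out}_l\,t\Downarrow w$ if $t\Downarrow v$ and $v\cdot\mathsf{out}_l\Downarrow w$. For $l\in\{0,\mathsf{suc}\}$ we have $(\mathsf{in}_l\,w)\cdot\mathsf{out}_l\Downarrow w$.

A function form $g$ evaluates to the closure $c=g[\theta;\sigma]$. The remaining rules describe this closure.

**(E6)** For $g=\lambda\vec u,x.\,t$, we have $c\cdot\vec N\,v\Downarrow w$ if $t[\theta,\vec N/\vec u;\sigma,v/x]\Downarrow w$.

**(E7)** For $g=\mathsf{ind}\;t_0\,(u,f.\,t_s)$, we have $c\cdot 0\,\langle\rangle\Downarrow w$ if $t_0[\theta;\sigma]\Downarrow w$. We have $c\cdot(\mathsf{suc}\,N)\,\langle\rangle\Downarrow w$ if $c\cdot N\,\langle\rangle\Downarrow v$ and $t_s[\theta,N/u;\sigma,v/f]\Downarrow w$.

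**(E8)** For $g=\mathsf{corec}\,f.\,t$, we always have $c\cdot\vec N\,v\Downarrow\mathsf{susp}(c,\vec N,v)$. If $t[\theta;\sigma,c/f]\Downarrow c'$ and $c'\cdot\vec N\,v\Downarrow w$, then
$$
\begin{array}{ll}
c\cdot\vec N\,(\mathsf{in}_\mu\,v)\Downarrow w &\text{for } g=\mathsf{rec}\,f.\,t,\\
\mathsf{susp}(c,\vec N,v)\cdot\mathsf{out}_\nu\Downarrow w &\text{for } g=\mathsf{corec}\,f.\,t.
\end{array}
$$

## 4 Termination Proof

We first state the interpretation of JPT, in a notation that treats $\mu$ and $\nu$ together. If $e$ is the left side of one of the three judgments and $\mathcal A$ is a set of values, then $e\Downarrow\mathcal A$ means that $e\Downarrow w$ for some $w\in\mathcal A$.

### 4.1 Interpretation of Kinds

**Definition 2 (Families and environments).** For $K=\Pi\vec u{:}\vec U.\,*$, let $⟦K⟧\theta$ be the set of *families* that assign a set of values to each closed spine of type $(\vec u{:}\vec U)[\theta]$. An *environment* for $\Delta;\Xi$ is a pair $\rho=(\theta;\eta)$ such that $\vdash\theta:\Delta$ and $\eta(X)\in⟦K⟧\theta$ for every $X{:}K$ in $\Xi$.

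We curry families freely, and identify a family over the empty spine with a set. Inclusion, intersection and union act on families pointwise, as do the operations
$$\mathsf{in}_l\,\mathcal A=\{\mathsf{in}_l\,v\mid v\in\mathcal A\},\qquad \mathsf{out}_l^{-1}\mathcal A=\{v\mid v\cdot\mathsf{out}_l\Downarrow\mathcal A\}.$$
For two families over the same spines, we put
$$(\mathcal A\to\mathcal B)=\{c\mid c\cdot\vec N\,v\Downarrow\mathcal B(\vec N)\text{ for all }\vec N\text{ and all }v\in\mathcal A(\vec N)\}.$$

### 4.2 Interpretation of Types

**Definition 3 (Interpretation of types).** For $T$ of kind $K$ and $\rho=(\theta;\eta)$, define $⟦T⟧\rho\in⟦K⟧\theta$ by recursion on $T$. Bound occurrences of $N$ and $\vec N$ on the right range over closed terms of the appropriate index types under $\theta$.

$$
\begin{array}{rcl}
⟦1⟧\rho&=&\{\langle\rangle\}\\
⟦S_1\times S_2⟧\rho&=&\{\langle v_1,v_2\rangle\mid v_1\in⟦S_1⟧\rho,\ v_2\in⟦S_2⟧\rho\}\\
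⟦S_1+S_2⟧\rho&=&\mathsf{in}_1⟦S_1⟧\rho\ \cup\ \mathsf{in}_2⟦S_2⟧\rho\\
⟦\Sigma u{:}U.\,S⟧\rho&=&\{\mathsf{pack}(N,v)\mid v\in⟦S⟧(\rho,N/u)\}\\
⟦M_1=M_2⟧\rho&=&\{\mathsf{refl}\mid M_1[\theta]=M_2[\theta]\}\\
⟦(\vec u{:}\vec U);\,S_1\to S_2⟧\rho&=&(\mathcal S_1\to\mathcal S_2),\text{ where }\mathcal S_i(\vec N)=⟦S_i⟧(\rho,\vec N/\vec u)\\
⟦X⟧\rho&=&\eta(X)\\
⟦\Lambda u.\,T⟧\rho&=&(N\mapsto⟦T⟧(\rho,N/u))\\
⟦T\,M⟧\rho&=&(⟦T⟧\rho)(M[\theta])
\end{array}
$$

A stratified type $\mathsf{Rec}_K(0\mapsto T_0\mid\mathsf{suc}\,u,X\mapsto T_s)$ denotes the family $\mathcal R$ given by
$$\mathcal R(0)=\mathsf{in}_0⟦T_0⟧\rho,\qquad \mathcal R(\mathsf{suc}\,N)=\mathsf{in}_{\mathsf{suc}}⟦T_s⟧(\rho,N/u,\mathcal R(N)/X).$$

For a (co)recursive type $R$ with body $G$, write $\mathcal G_{\mathcal X}=⟦G⟧(\rho,\mathcal X/X)$. Equip $⟦K⟧\theta$ with an order $\sqsubseteq$ and an operator $\mathcal F$:

| $R$ | $\sqsubseteq$ | meet | $\mathcal F(\mathcal X)$ |
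|---|---|---|---|
| $\mu X{:}K.\,G$ | $\subseteq$ | $\bigcap$ | $\mathsf{in}_\mu\,\mathcal G_{\mathcal X}$ |
| $\nu X{:}K.\,G$ | $\supseteq$ | $\bigcup$ | $\mathsf{out}_\nu^{-1}\,\mathcal G_{\mathcal X}$ |

Call a family $\mathcal C$ an *invariant* if $\mathcal X\sqsubseteq\mathcal C$ implies $\mathcal F(\mathcal X)\sqsubseteq\mathcal C$ for every $\mathcal X\in⟦K⟧\theta$. Then $⟦R⟧\rho$ is the meet of all invariants.

Finally, $\sigma\in⟦\Gamma⟧\rho$ means that $\sigma(x)\in⟦T⟧\rho$ for every $x{:}T$ in $\Gamma$.

Written out, the two rows of the last table give exactly the Mendler-style pre-fixed and post-fixed points of JPT. Thus $⟦T⟧\rho$ is their $⟦T⟧(\theta;\eta)$.

### 4.3 Proof

The first lemma says that the interpretation is compositional.

**Lemma 4 (Substitution).** Let $T$ be well kinded in $\Delta;\Xi$.

(a) Extending $\rho$ with fresh variables does not change $⟦T⟧\rho$.

(b) Let $\tau=(\Theta;\vec S/\vec X)$, where $\Delta'\vdash\Theta:\Delta$ and $S_i$ has kind $K_i[\Theta]$ in $\Delta';\Xi'$ for each $X_i{:}K_i$ in $\Xi$. For an environment $\rho=(\theta;\eta)$ for $\Delta';\Xi'$, put $\tau\rho=(\Theta[\theta];\,⟦\vec S⟧\rho/\vec X)$. Then $⟦T[\tau]⟧\rho=⟦T⟧(\tau\rho)$.

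*Proof.* Part (a) holds by induction on $T$, since no clause consults a fresh variable.

For (b), Requirement 1 gives $E[\Theta][\theta]=E[\Theta[\theta]]$ for every index term, index type or kind $E$. Hence $\tau\rho$ is an environment. Moreover, in each clause of Definition 3 the two sides use the same index terms and quantify over the same sets.

Now argue by induction on $T$. If $T=X_i$, both sides are $⟦S_i⟧\rho$. Otherwise both sides apply the same operation to the interpretations of the immediate subexpressions, and these agree by induction. Under a binder we extend $\tau$ by $u/u$ or $X/X$, and note that by (a),
$$(\tau,u/u)(\rho,N/u)=(\tau\rho,N/u),\qquad(\tau,X/X)(\rho,\mathcal X/X)=(\tau\rho,\mathcal X/X).\qquad\blacksquare$$

The second lemma covers all four forms of folded type.

**Lemma 5 (Folding and unfolding).** Let $T$ be folded with tag $l$.

(a) If $l\ne\nu$, then $\mathsf{in}_l⟦T^\circ⟧\rho\subseteq⟦T⟧\rho$.

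(b) If $l\ne\mu$, then $⟦T⟧\rho\subseteq\mathsf{out}_l^{-1}⟦T^\circ⟧\rho$.

*Proof.* For $l\in\{0,\mathsf{suc}\}$, the equations defining $\mathcal R$ and Lemma 4 give $⟦T⟧\rho=\mathsf{in}_l⟦T^\circ⟧\rho$. This yields (a), and with (E5) it yields (b).

Otherwise $T=R\,\vec M$ with $R$ (co)recursive. Every invariant $\mathcal C$ satisfies $⟦R⟧\rho\sqsubseteq\mathcal C$, and therefore $\mathcal F(⟦R⟧\rho)\sqsubseteq\mathcal C$. Taking the meet gives
$$\mathcal F(⟦R⟧\rho)\sqsubseteq⟦R⟧\rho.$$
By Lemma 4, $\mathcal G_{⟦R⟧\rho}=⟦G[R/X]⟧\rho$. So at the spine $\vec M[\theta]$, this inequality is (a) for $\mu$ and (b) for $\nu$. $\blacksquare$

**Theorem 6 (Termination of evaluation).** Let the index language be as in Section 2, and suppose $\Delta;\Xi;\Gamma\vdash t:T$. If $\rho=(\theta;\eta)$ is an environment for $\Delta;\Xi$ and $\sigma\in⟦\Gamma⟧\rho$, then $t[\theta;\sigma]\Downarrow v$ for some $v\in⟦T⟧\rho$.

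*Proof.* We use induction on the typing derivation, for all $\rho$ and $\sigma$ at once. Each case takes its notation from the corresponding rule. By Lemma 4(a), the assumption on $\sigma$ survives any extension of $\rho$ with fresh variables.

**Case (T1).** For a variable use the assumption on $\sigma$, and for an annotation use the induction hypothesis.

**Case (T2).** By induction, the arguments evaluate to values $\vec v$ in the interpretations of their types. By (E2) it remains to check that $\kappa[\theta](\vec v)\in⟦T⟧\rho$.

- For the first three rows of Table 1, this is Definition 3.
- For $\mathsf{pack}$, the term $M[\theta]$ has type $U[\theta]$, and $⟦S[M/u]⟧\rho=⟦S⟧(\rho,M[\theta]/u)$ by Lemma 4.
- For $\mathsf{refl}$, Requirement 1 gives $M[\theta]=N[\theta]$.
- For $\mathsf{in}_l$, apply Lemma 5(a).

**Case (T3).** By induction, $s$ evaluates to a value in $⟦S⟧\rho$. This value selects a branch in Table 2, and for that branch
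$$\vdash\theta':\Delta',\qquad\Theta[\theta']=\theta,\qquad v_i\in⟦S_i⟧(\theta';\eta)\ \text{ for each new variable }x_i.$$
In the first three rows this is Definition 3. In the last two, the value is $\mathsf{refl}$ and $M[\theta]=N[\theta]$. Requirement 2 then excludes the last row and supplies $\theta'$ in the other.

Since $\Theta[\theta']=\theta$, the pair $\rho'=(\theta';\eta)$ is an environment for $\Delta';\Xi[\Theta]$. Lemma 4 gives $⟦\Gamma[\Theta]⟧\rho'=⟦\Gamma⟧\rho$ and $⟦T[\Theta]⟧\rho'=⟦T⟧\rho$. The induction hypothesis for the branch therefore yields $b[\theta';\sigma,\vec v/\vec x]\Downarrow⟦T⟧\rho$, and (E3) applies.

**Case (T4).** Put $\vec N=\vec M[\theta]$, a closed spine of type $(\vec u{:}\vec U)[\theta]$. With $\mathcal S_i$ as in Definition 3, Lemma 4 gives $⟦S_i[\vec M/\vec u]⟧\rho=\mathcal S_i(\vec N)$. By induction, $t\Downarrow c\in(\mathcal S_1\to\mathcal S_2)$ and $s\Downarrow v\in\mathcal S_1(\vec N)$. Hence $c\cdot\vec N\,v\Downarrow\mathcal S_2(\vec N)$, and (E4) applies.

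**Case (T5).** By induction, $t\Downarrow v\in⟦S⟧\rho$. Lemma 5(b) gives $v\cdot\mathsf{out}_l\Downarrow⟦S^\circ⟧\rho$, and (E5) applies.

In the remaining cases the term is a function form $g$. It evaluates to $c=g[\theta;\sigma]$, so we must show that $c$ lies in the interpretation of its type.

**Case (T6).** Let $v\in\mathcal S_1(\vec N)$. The induction hypothesis at $(\rho,\vec N/\vec u)$ and $(\sigma,v/x)$, followed by (E6), gives $c\cdot\vec N\,v\Downarrow\mathcal S_2(\vec N)$.

**Case (T7).** Put $\mathcal S(N)=⟦S⟧(\rho,N/u)$. By Lemma 4,
$$⟦S[0/u]⟧\rho=\mathcal S(0),\qquad⟦S[\mathsf{suc}\,u/u]⟧(\rho,N/u)=\mathcal S(\mathsf{suc}\,N).$$
We prove $c\cdot N\,\langle\rangle\Downarrow\mathcal S(N)$ by induction on $N$, using (E7). For $0$, apply the induction hypothesis for $t_0$. If $c\cdot N\,\langle\rangle\Downarrow v\in\mathcal S(N)$, then the hypothesis for $t_s$ at $(\rho,N/u)$ and $(\sigma,v/f)$ gives the claim for $\mathsf{suc}\,N$.

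**Case (T8).** Put $\mathcal S(\vec N)=⟦S⟧(\rho,\vec N/\vec u)$. Define a set of closures $\Phi[\mathcal X]$ and a family $\mathcal C$ by

$$
\begin{array}{lll}
\mathsf{rec}:&\Phi[\mathcal X]=(\mathcal X\to\mathcal S),&\mathcal C(\vec N)=\{v\mid c\cdot\vec N\,v\Downarrow\mathcal S(\vec N)\},\\
\mathsf{corec}:&\Phi[\mathcal X]=(\mathcal S\to\mathcal X),&\mathcal C(\vec N)=\{\mathsf{susp}(c,\vec N,v)\mid v\in\mathcal S(\vec N)\}.
\end{array}
$$

By the choice of $\mathcal C$, and for $\mathsf{corec}$ by the first rule of (E8),
$$\mathcal X\sqsubseteq\mathcal C\quad\text{implies}\quad c\in\Phi[\mathcal X].\tag{1}$$
By Lemma 4(a) and the freshness conditions of (T8), the type $\Phi(R)$ denotes $\Phi[⟦R⟧\rho]$ at $\rho$. Likewise, $\Phi(X)$ and $\Phi(G)$ denote $\Phi[\mathcal X]$ and $\Phi[\mathcal G_{\mathcal X}]$ at $(\rho,\mathcal X/X)$.

We show that $\mathcal C$ is an invariant. Let $\mathcal X\sqsubseteq\mathcal C$. By (1), the induction hypothesis applies at $(\rho,\mathcal X/X)$ and $(\sigma,c/f)$. It gives $t[\theta;\sigma,c/f]\Downarrow c'$ for some $c'\in\Phi[\mathcal G_{\mathcal X}]$. By (E8),

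$$
\begin{array}{lll}
\mathsf{rec}:&c\cdot\vec N\,(\mathsf{in}_\mu\,v)\Downarrow\mathcal S(\vec N)&\text{for all }v\in\mathcal G_{\mathcal X}(\vec N),\\
\mathsf{corec}:&\mathsf{susp}(c,\vec N,v)\cdot\mathsf{out}_\nu\Downarrow\mathcal G_{\mathcal X}(\vec N)&\text{for all }v\in\mathcal S(\vec N).
\end{array}
$$

Each line says precisely that $\mathcal F(\mathcal X)\sqsubseteq\mathcal C$. So $\mathcal C$ is an invariant, and hence $⟦R⟧\rho\sqsubseteq\mathcal C$. A second use of (1) gives $c\in\Phi[⟦R⟧\rho]$. $\blacksquare$

**Corollary 7 (Consistency).** For an index language as in Section 2, every closed well-typed term evaluates to a value, and no closed term has type $\mu X{:}{*}.\,X$.

*Proof.* Apply Theorem 6 with empty environments. The type $\mu X{:}{*}.\,X$ denotes $\emptyset$, because $\emptyset$ is an invariant for it. $\blacksquare$

## 5 Related Work

The closest work is JPT, which contains the only other proof of Theorem 6 that we know. It builds on the thesis of Jacob-Rao (2017) and on the simply typed development of Jacob-Rao, Cave and Pientka (2016). The language, the interpretation and the induction on typing derivations all come from that line of work. Our Lemma 4 is their substitution lemma. Our Lemma 5 merges their pre-fixed point argument, their two unfolding lemmas and their case for $\mathsf{out}_\nu$.

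The main difference is in (co)recursion. JPT prove a principle connecting fixed points with function spaces, and a backward closure lemma, each in two halves. They then combine these in two separate cases. Case (T8) replaces all of this. The family $\mathcal C$ that we use for $\mathsf{rec}$ already appears inside their proof of the function space principle.

Working with the closure directly also avoids a slip in that principle. Its second half asserts that if $c\in(\mathcal B\to\mathcal X)$ implies $c\in(\mathcal B\to\mathcal F(\mathcal X))$ for all $\mathcal X$, then $c\in(\mathcal B\to\nu\mathcal F)$, where $\nu\mathcal F$ is the post-fixed point. This fails for arbitrary closures. Take $\mathcal B=\{\langle\rangle\}$ and $c=(\mathsf{rec}\,f.\,f)[\cdot\,;\cdot]$. Applying $c$ to $\langle\rangle$ gives no value, so the hypothesis is vacuous and the conclusion is false. JPT apply the statement only to $\mathsf{corec}$ closures, for which it is true, so their theorem is unaffected. Its justification, however, needs the direct image of $\mathcal B$, as in Case (T8), where they use an inverse image.

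The order theory behind invariants is well known. Matthes (1998) explained Mendler-style induction through the monotonization of an arbitrary operator, and saw that positivity is unnecessary. Miranda-Perea and González-Huesca (2012) state the resulting dual induction and coinduction principles, including the inequality in Lemma 5. They use them to prove strong normalization for a second-order logic. Other treatments embed Mendler-style schemes in System $\mathrm F^\omega$ (Abel, Matthes and Uustalu, 2005), or handle non-monotone operators by inflationary iteration along ordinals (Abel, 2012). To obtain Theorem 6 from either, one would still have to treat the index language and compare the resulting model with Definition 3.

Generic rules for constructors and patterns come from proof theory. We follow the idea of definitional reflection (Schroeder-Heister, 1993) and the pattern-based presentation of Zeilberger (2008). Baelde and Nadathur (2012) combine equality elimination, fixed points and recursive definitions in one logic. They prove strong normalization, which is a stronger property than termination of evaluation, but their fixed point operators must be monotone.

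## 6 Conclusion and Future Work

We have proved the termination theorem of Tores, under its original hypotheses, from a substitution lemma, an unfolding lemma and one invariant for each (co)recursive closure.

Like the original, our theorem covers stratified types and index induction over the natural numbers. In Section 4, the natural numbers enter only through the clause for $\mathsf{Rec}$, the first paragraph of the proof of Lemma 5, and Case (T7). A natural next step is to carry out these three steps for the recursion schemes of contextual LF, and to mechanize the result.
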